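# A Short Proof of a Corrected Convergence Theorem for XOR-Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Wang, Ma and Xue state that XOR-Projected Gradient Descent (XOR-PGD) solves constrained, strongly convex stochastic programs with error $O(\log K/K)$ after $K$ iterations, or $O(1/K)$ with weighted averaging. Both statements are false: the algorithm can fail to converge on a quadratic in one variable. We give short proofs of two corrections. The unchanged algorithm converges up to an explicit error floor, which is sharp given the sampler's guarantee. With a different gradient estimate, a weighted sum over the solutions of one random XOR system, the floor disappears. We then recover the stated $O(\log K/K)$ bound with its constants, and the stated $O(1/K)$ bound with $2K+1$ iterates in place of $K$.

## 1 INTRODUCTION

Decisions in inventory control and network design must respect constraints while performing well over exponentially many random scenarios. They lead to the problem

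$$
OPT=\min_{x\in C}F(x),\qquad F(x)=\mathbb E_{\theta\sim p}\,f(x,\theta), \tag{1}
$$

where $C$ and $f(\cdot,\theta)$ are convex and $p$ is a Markov random field on $\{0,1\}^n$. Building on XOR-SGD [Ding and Xue, 2021], Ding et al. [2022] combine projected gradient steps with XOR-Sampling [Ermon et al., 2013], which uses an NP oracle to sample within a constant factor of $p$. Their main results, Theorem 3 and Corollary 1, assert that this factor changes only the constant in the convergence rate.

**That assertion is false, so we cannot prove it as stated. We disprove it, prove what the original algorithm does achieve, and recover the claimed rates by changing one line of the algorithm.** A constant-factor error in individual probabilities moves the minimizer. A constant-factor error in the partition function only rescales the gradient. We use an estimator whose bias is entirely of the second kind.

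The resulting proof consists of a telescoping sum (Theorem 1) and a variance calculation (Theorem 3). It needs no splitting of gradients by sign, no discretization of weights and no guarantee for an approximate sampler. Both step-size rules are handled at once.

The ingredients come from earlier work. For *projected stochastic gradient descent*, Theorem 1 is the argument of Lacoste-Julien et al. [2012], written with general weights as in Grimmer and Li [2023] and with a scalar factor added. *Error floors under biased gradients* are well known [Ajalloeian and Stich, 2020]. Our bound on the floor combines the variance inequality of Bhatia and Davis [2000] with a standard perturbation argument. Our estimator is that of Horvitz and Thompson [1952] under *threshold sampling* [Duffield et al., 2005], for which pairwise independence is known to suffice [Thorup, 2013]. In *probabilistic inference*, the closest ideas are importance sampling over sets [Hadjis and Ermon, 2015] and inference on randomly projected models [Zhu and Ermon, 2015]. Exact sampling with an NP oracle [Bellare et al., 2000] offers another repair, at the price of a more involved sampler. Our contributions are the counterexamples, the sharp floor, and the observation that threshold sampling by XOR constraints yields the claimed bounds.

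**Notations.** Norms are Euclidean, $\mathbb P_C$ is the projection onto $C$, and $\mathrm{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$. Throughout, $C\subset\mathbb R^d$ is nonempty, compact and convex. Each $f(\cdot,\theta)$ is differentiable and $\mu$-strongly convex on $C$, and $x^*$ solves (1). We put

$$
\sigma^2=\sup_{x\in C}\mathrm{Var}_p(\nabla f(x,\theta)),\qquad \varepsilon=\sup_{x\in C}\|\nabla F(x)\|.
$$

Compactness loses nothing, because strong convexity and $\varepsilon<\infty$ force $C$ to be bounded.

## 2 PRELIMINARIES

### 2.1 Probabilistic Distribution

Write $p(\theta)=w(\theta)/Z$, where $w$ is a product of nonnegative potentials and $Z=\sum_\theta w(\theta)$. When discussing running time, we take the potentials to be tables of rationals. Then $Z$ is a #P function divided by a known integer.

We cite one result, and use it only to supply an input to Algorithm 2.

**Approximate counting** [Stockmeyer, 1983; Jerrum et al., 1986]. *Given $c>1$ and $0<\delta<1$, a randomized algorithm with an NP oracle returns $\widehat Z>0$ such that $Z/c\le\widehat Z\le cZ$ with probability at least $1-\delta$. Its running time is polynomial in the model size, $1/(c-1)$ and $\log(1/\delta)$.*

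### 2.2 XOR-PGD

XOR-Sampling first rounds $w$ down to a geometric grid of ratio $r>1$. In particular, if $M=\max w$, every weight in $(M/r,M]$ becomes $M/r$. The rest of the procedure uses only the rounded weights [Ding et al., 2022, Appendix A]. As in that paper, we take its successful outputs to be independent, with a law $q$ satisfying

$$
p(\theta)/c\le q(\theta)\le c\,p(\theta)\quad\text{for all }\theta. \tag{2}
$$

Here $c\in[1,\sqrt2]$ is the constant they call $\rho\kappa$.

Both versions of XOR-PGD are instances of the following scheme, with weights $\lambda_k>0$ and partial sums $\Lambda_k=\lambda_1+\dots+\lambda_k$, $\Lambda_0=0$.

> **Algorithm 1: XOR-PGD.** Choose $x_1\in C$. For $k=1,\dots,K-1$:
>
> 1. Draw $\theta_1,\dots,\theta_N$ by XOR-Sampling and set $g_k=\frac1N\sum_i\nabla f(x_k,\theta_i)$.
> 2. Set $x_{k+1}=\mathbb P_C(x_k-t_kg_k)$, where $t_k=c\lambda_k/(\mu\Lambda_k)$.
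>
> Return $\bar x_K=\Lambda_K^{-1}\sum_{k=1}^K\lambda_kx_k$.

The basic version has $\lambda_k=1$, so $t_k=c/(\mu k)$. The improved version has $\lambda_k=k$, so $t_k=2c/(\mu(k+1))$.

**Claim** [Ding et al., 2022, Theorem 3 and Corollary 1]. *For all $K,N\ge1$,*

$$
\mathbb EF(\bar x_K)-OPT\le\Big(c^4L^2+\frac{c(\sigma^2+\varepsilon^2)}N\Big)\frac{1+\log K}{2\mu K}\qquad(\lambda_k=1), \tag{3}
$$

$$
\mathbb EF(\bar x_K)-OPT\le\Big(c^4L^2+\frac{c(\sigma^2+\varepsilon^2)}N\Big)\frac1{\mu(K+1)}\qquad(\lambda_k=k). \tag{4}
$$

We read the hypotheses on $C$. On all of $\mathbb R^d$, a strongly convex function has unbounded gradient and the Claim is vacuous.

In (4), $L$ is a Lipschitz constant, which we read as a bound on $\|\nabla f\|$. In (3), $L$ is called a smoothness constant, but the proof uses it to bound $\|\nabla F\|$. To recover these bounds we will assume only $\varepsilon\le L$. Section 4.1 refutes the Claim under either meaning of $L$, and shows that smoothness alone is insufficient even with exact gradients.

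## 3 CONVERGENCE OF XOR-PROJECTED GRADIENT DESCENT

We first treat a general gradient estimate and then specialize. Define

$$
\tau_K=\frac1{\Lambda_K}\sum_{k=1}^K\frac{\lambda_k^2}{\Lambda_k}.
$$

The summand is $1/k$ when $\lambda_k=1$, and $2k/(k+1)\le2$ when $\lambda_k=k$. Hence

$$
\tau_K\le\frac{1+\log K}K\quad(\lambda_k=1),\qquad\qquad \tau_K\le\frac4{K+1}\quad(\lambda_k=k). \tag{5}
$$

**Theorem 1.** *Let $H$ be differentiable and $\mu$-strongly convex on $C$, with minimizer $z\in C$. Let $s\ge1/c$. Run Algorithm 1 with any estimates $g_k$ such that $\mathbb E[g_k\mid x_k]=s\nabla H(x_k)$ and $\mathbb E\|g_k\|^2\le G^2$ for $k\le K$. Then*

$$
\mathbb EH(\bar x_K)-H(z)\le\frac{cG^2}{s}\cdot\frac{\tau_K}{2\mu}.
$$

*Proof.* Define $x_{K+1}$ by one further step. Put $D_k=\mathbb E\|x_k-z\|^2$ and $\Delta_k=\mathbb EH(x_k)-H(z)$. Projection does not increase the distance to $z$. Expanding the square and using strong convexity therefore gives

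$$
\begin{aligned}
D_{k+1}&\le D_k-2st_k\,\mathbb E\langle\nabla H(x_k),x_k-z\rangle+t_k^2G^2\\
&\le(1-s\mu t_k)D_k-2st_k\Delta_k+t_k^2G^2.
\end{aligned}
$$

Since $sc\ge1$, we have $1-s\mu t_k\le\Lambda_{k-1}/\Lambda_k$. Multiplying by $\Lambda_k$ yields

$$
\frac{2sc}\mu\lambda_k\Delta_k\le\Lambda_{k-1}D_k-\Lambda_kD_{k+1}+\frac{c^2G^2}{\mu^2}\cdot\frac{\lambda_k^2}{\Lambda_k}.
$$

Sum over $k\le K$. The distance terms add up to $-\Lambda_KD_{K+1}\le0$, and convexity gives $\Lambda_K(\mathbb EH(\bar x_K)-H(z))\le\sum_k\lambda_k\Delta_k$. ∎

The estimates in Algorithm 1 are unbiased for the gradient of $F_q(x)=\mathbb E_{\theta\sim q}f(x,\theta)$. Thus XOR-PGD minimizes $F_q$, and it remains to compare $F_q$ with $F$.

**Theorem 2 (Unchanged algorithm).** *Assume (2), and set $\beta=(c-1)\sigma/\sqrt c$ and $G^2=(\varepsilon+\beta)^2+c\sigma^2/N$. Then Algorithm 1 satisfies*

$$
\mathbb EF(\bar x_K)-OPT\le\frac{\big(G\sqrt{c\,\tau_K}+\beta\big)^2}{2\mu}. \tag{6}
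$$

*If $\|\nabla f(x,\theta)\|\le L$ for all $x\in C$ and all $\theta$, then (6) also holds with $G=L$.*

*Proof.* Let $R=q/p$ on the support of $p$. We have $\mathbb E_pR=1$ and $(c-R)(R-1/c)\ge0$. Taking the expectation of this product gives $\mathbb E_p(R-1)^2\le(c-1)^2/c$. By Cauchy–Schwarz, on $C$,

$$
\|\nabla F_q-\nabla F\|=\big\|\mathbb E_p[(R-1)(\nabla f-\nabla F)]\big\|\le\beta.
$$

Also $\mathrm{Var}_q(\nabla f)\le\mathbb E_q\|\nabla f-\nabla F\|^2\le c\sigma^2$, so $\mathbb E\|g_k\|^2\le G^2$. Under the additional hypothesis, $\|g_k\|\le L$ directly.

Let $z$ minimize $F_q$ on $C$, and put $e(x)=F_q(x)-F_q(z)\ge\frac\mu2\|x-z\|^2$. Since $F-F_q$ is $\beta$-Lipschitz on $C$,

$$
\begin{aligned}
F(x)-F(x^*)&\le e(x)+\beta\|x-z\|+\big(\beta\|z-x^*\|-e(x^*)\big)\\
&\le e(x)+\beta\sqrt{2e(x)/\mu}+\beta^2/(2\mu).
\end{aligned}
$$

Theorem 1 with $H=F_q$ and $s=1$ gives $\mathbb Ee(\bar x_K)\le cG^2\tau_K/(2\mu)$. Set $x=\bar x_K$ above and apply Jensen's inequality to obtain (6). ∎

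For either choice of weights, the bound tends to $(c-1)^2\sigma^2/(2c\mu)$ as $K\to\infty$. Section 4.3 shows that this floor is attained.

Theorem 2 also gives a range in which (3) holds for the unchanged algorithm. Suppose $\|\nabla f\|\le L$ and $1<c\le\sqrt2$. Using $(u+v)^2\le c^3u^2+\frac{c^3}{c^3-1}v^2$ and $c^2\le c+1$ in (6), we get

$$
\mathbb EF(\bar x_K)-OPT\le\frac{c^4L^2\tau_K}{2\mu}+\frac{(c-1)\sigma^2}{4\mu}.
$$

This implies (3) whenever $c-1\le2(1+\log K)/(NK)$, a condition that requires a more accurate sampler as $K$ grows.

### 3.1 Reweighted XOR-PGD

To obtain convergence at a fixed $c$, we change the gradient estimate. Given an estimate $\widehat Z>0$ of $Z$, define

$$
m(\theta)=\#\{i\in\{1,\dots,n\}:2^iNw(\theta)\le\widehat Z\}.
$$

We ask each configuration $\theta$ to pass $m(\theta)$ random parity checks, and multiply its weight by $2^{m(\theta)}$ if it does.

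> **Algorithm 2: Reweighted XOR-PGD.** Take $\widehat Z$ as an additional input, and replace line 1 of Algorithm 1 by the following.
>
> Draw fresh, independent, uniform $A\in\mathbb F_2^{n\times n}$ and $b\in\mathbb F_2^n$. List the set $S$ of all $\theta$ satisfying
> $$2^iNw(\theta)\le\widehat Z\ \Longrightarrow\ (A\theta+b)_i=0\qquad(i=1,\dots,n).$$
> Set
> $$g_k=\frac1{\widehat Z}\sum_{\theta\in S}2^{m(\theta)}w(\theta)\nabla f(x_k,\theta).$$

**Theorem 3.** *Let $s=Z/\widehat Z$. Conditionally on $x_k$,*

$$
\mathbb Eg_k=s\nabla F(x_k),\qquad \mathrm{Var}(g_k)\le\frac{s(\sigma^2+\varepsilon^2)}N,\qquad \mathbb E|S|\le2sN+1.
$$

*Proof.* We have $\theta\in S$ exactly when the first $m(\theta)$ bits of $A\theta+b$ vanish. For $\theta\ne\theta'$, the vector $A(\theta-\theta')$ is uniform, and $A\theta+b$ is uniform given $A$. So the events $\{\theta\in S\}$ are pairwise independent, with probabilities $2^{-m(\theta)}$. Since $w/\widehat Z=sp$, the formula for the mean follows.

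By the definition of $m$, either $m(\theta)=0$ or $2^{m(\theta)}sp(\theta)\le1/N$. In both cases $(2^{m(\theta)}-1)sp(\theta)\le1/N$. Pairwise independence now gives

$$
\begin{aligned}
\mathrm{Var}(g_k)&=\sum_\theta(2^{m(\theta)}-1)s^2p(\theta)^2\|\nabla f(x_k,\theta)\|^2\\
&\le\frac sN\,\mathbb E_p\|\nabla f(x_k,\theta)\|^2\le\frac{s(\sigma^2+\varepsilon^2)}N.
\end{aligned}
$$

Finally, either $m(\theta)=n$ or $2^{m(\theta)+1}sp(\theta)>1/N$. Hence $2^{-m(\theta)}\le2sNp(\theta)+2^{-n}$, and summing over $\theta$ bounds $\mathbb E|S|$. ∎

**Corollary 1 (Main).** *Let $c\ge1$ and $Z/c\le\widehat Z\le cZ$. For all $K,N\ge1$, Algorithm 2 satisfies*

$$
\mathbb EF(\bar x_K)-OPT\le\Big(c^2\varepsilon^2+\frac{c(\sigma^2+\varepsilon^2)}N\Big)\frac{\tau_K}{2\mu}. \tag{7}
$$

*In particular, if $\varepsilon\le L$, then:*

- *(a) for $\lambda_k=1$, the output $\bar x_K$ satisfies (3);*
- *(b) for $\lambda_k=k$, the expected error of $\bar x_K$ is at most twice the right side of (4), and that of $\bar x_{2K+1}$ is at most the right side of (4).*

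*Proof.* Here $1/c\le s\le c$. By Theorem 3, we may apply Theorem 1 with $H=F$ and $G^2=s^2\varepsilon^2+s(\sigma^2+\varepsilon^2)/N$. This gives (7). Parts (a) and (b) follow from (5) and $c^2\varepsilon^2\le c^4L^2$. ∎

The factor $2$ in (b) is also present in Theorem 4 of Ding et al. [2022]. It disappears in their Corollary 1, whose proof is omitted. We do not claim that smaller constant for $K$ iterates.

Membership in $S$ can be checked in polynomial time. By excluding solutions already found, we list $S$ with $|S|+1$ calls to an NP oracle that returns witnesses. An iteration therefore needs at most $2cN+2$ calls in expectation.

The number $\widehat Z$ is computed once, by approximate counting. For $c>1$, parts (a) and (b) remain true when the expectation includes possible failure of that computation. To see this, take $\delta=\min\{2^{-n},(c^4-c^2)/K\}$. Strong convexity gives $F(x)-OPT\le\varepsilon^2/(2\mu)$ throughout $C$, so failure adds at most $(c^4-c^2)L^2/(2\mu K)$ to the expected error. This is absorbed when $c^2\varepsilon^2$ is replaced by $c^4L^2$. Failure also adds at most $\delta2^n\le1$ to $\mathbb E|S|$.

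## 4 COUNTEREXAMPLES

We now show that a correction is necessary, locate the error in the original proof, and check that the floor in Theorem 2 is sharp.

### 4.1 The Claim Is False

The following argument applies to XOR-Sampling itself. It uses only the rounding step described in Section 2.2.

**Theorem 4.** *Fix $n\ge1$, $N\ge1$ and the parameters of XOR-Sampling. For each version of Algorithm 1, there is an instance whose expected error does not tend to zero as $K\to\infty$. The instance has $C=[0,1]$ and $\sigma,\varepsilon\le1$, and each $f(\cdot,\theta)$ is $1$-smooth, $1$-Lipschitz and $1$-strongly convex on $C$. Hence (3) and (4) both fail.*

*Proof.* Let $y$ be the first bit of $\theta$, and set $f(x,\theta)=\frac12(x-y)^2$. The listed properties hold for every distribution of $\theta$.

Choose a rational $a\in(1/r,1)$ and consider the two weight functions

$$
w_0(\theta)=a^{y},\qquad w_1(\theta)=a^{1-y}.
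$$

Both have maximum $1$ and values in $(1/r,1]$, so both are rounded to the constant $1/r$. From a common starting point, $\bar x_K$ therefore has the same law in the two instances.

The two minimizers are $z_0=a/(1+a)$ and $z_1=1/(1+a)$, and the error of $x$ in instance $j$ is $\frac12(x-z_j)^2$. For every $x$,

$$
\tfrac12(x-z_0)^2+\tfrac12(x-z_1)^2\ge\tfrac14(z_1-z_0)^2.
$$

So for every $K$, at least one instance has expected error at least $\frac18\big(\frac{1-a}{1+a}\big)^2$. One of the two does so for infinitely many $K$, whereas the right sides of (3) and (4) tend to zero. ∎

The argument does not depend on the step sizes, so smaller steps do not help.

Separately, (3) needs $L$ to bound the gradient even when gradients are exact. Take $f(x,\theta)=x^2/2$, which is $1$-smooth, with $C=[0,4]$, $x_1=4$, $K=1$ and $N=4$. The error is $8$, while the right side of (3) with $L=1$ is at most $2+2\sqrt2$.

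### 4.2 Coordinatewise Bounds Do Not Suffice

Theorems 2 and 4 of Ding et al. [2022] deduce convergence from factor-$c$ bounds on the positive and negative parts of the gradient estimate. Their proofs rely on the inequality

$$
\langle\mathbb Eg,x-x^*\rangle\ge c^{-1}\langle\nabla F(x),x-x^*\rangle, \tag{8}
$$

from Lemma 1 of their appendix. This inequality and both theorems fail for every $c\in(1,\sqrt2]$.

Let $F(x)=\frac12\|x\|^2$ on $C=\{(u,v):u,v\ge0,\ u+v=1\}$, so that $x^*=(\frac12,\frac12)$. The deterministic estimate $g(u,v)=(cu,v)$ satisfies the coordinatewise bounds. At $x=(1,c)/(1+c)$ it is perpendicular to $C$, so the projected iteration started there never moves. Its error stays at

$$
\frac{(c-1)^2}{4(c+1)^2}>0.
$$

At this point the left side of (8) is zero and the right side is positive. The proof of the lemma assumes that $\nabla F(x)$ and $x-x^*$ have the same sign in each coordinate, which convexity does not imply.

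### 4.3 The Error Floor Is Sharp

Let $n=1$, $C=[0,1]$ and $f(x,\theta)=\frac\mu2(x-\theta)^2$. Take $p(1)=1/(1+c)$ and $q(1)=c/(1+c)$. Then (2) holds and $\sigma^2=\mu^2c/(1+c)^2$.

For either choice of weights and any $N$, Theorem 1 applied to $F_q$ shows that $\bar x_K\to q(1)$ in mean square. Therefore

$$
\mathbb EF(\bar x_K)-OPT\longrightarrow\frac\mu2\Big(\frac{c-1}{c+1}\Big)^2=\frac{(c-1)^2\sigma^2}{2c\mu}.
$$

This equals the limit of (6), so no smaller floor follows from (2).

## 5 CONCLUSION

XOR-PGD minimizes the expected cost under its sampler's distribution, so at a fixed sampling accuracy it need not reach $OPT$. Among samplers satisfying (2), its worst limiting error is exactly $(c-1)^2\sigma^2/(2c\mu)$. Reweighting the solutions of a random XOR system reduces the bias to a scalar factor, which the original step sizes absorb. Pairwise independence and one telescoping sum then give the intended $O(\log K/K)$ and $O(1/K)$ rates, with $O(N)$ expected oracle calls per iteration.

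## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- M. Bellare, O. Goldreich and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Information and Computation*, 163:510–526, 2000.
- R. Bhatia and C. Davis. A better bound on the variance. *American Mathematical Monthly*, 107:353–357, 2000.
- F. Ding, Y. Wang, J. Ma and Y. Xue. Provable constrained stochastic convex optimization with XOR-projected gradient descent. arXiv:2203.11829, 2022.
- F. Ding and Y. Xue. XOR-SGD: Provable convex stochastic optimization for decision-making under uncertainty. *UAI*, 2021.
- N. Duffield, C. Lund and M. Thorup. Learn more, sample less: Control of volume and variance in network measurement. *IEEE Transactions on Information Theory*, 51:1756–1775, 2005.
- S. Ermon, C. P. Gomes, A. Sabharwal and B. Selman. Embed and project: Discrete sampling with universal hashing. *NIPS*, 2013.
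- B. Grimmer and D. Li. Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323, 2023.
- S. Hadjis and S. Ermon. Importance sampling over sets: A new probabilistic inference scheme. *UAI*, 2015.
- D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.
- M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.
- S. Lacoste-Julien, M. Schmidt and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
- L. Stockmeyer. The complexity of approximate counting. *STOC*, 1983.
- M. Thorup. Bottom-$k$ and priority sampling, set similarity and subset sums with minimal independence. *STOC*, 2013. arXiv:1303.5479.
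- M. Zhu and S. Ermon. A hybrid approach for probabilistic inference using random projections. *ICML*, 2015.
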